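\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Saddle Avoidance and Limiting Step Sizes\\ of a Simple Adaptive Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method AdaPGNC of Ye, Ma, Yang and Zhou computes its step sizes from secant estimates of curvature and limits their growth by a summable sequence. It is known to drive the gradient to zero. We ask which stationary points it finds, and with which final step size. Unlike gradient descent with a small constant step, it can reach a nondegenerate saddle point of a $C^\infty$ function from every starting point outside a ball. We prove that analyticity rules out this behavior. Suppose that the objective is real analytic and bounded below, and that consecutive terms of the growth sequence have ratio tending to one. Then, for all but countably many initial step sizes and almost every starting point, the unmodified method avoids every nondegenerate or Morse--Bott strict saddle. With an arbitrarily small extra reduction at the steps determined by curvature, it avoids all strict saddles. For a $C^3$ objective in dimension at least two, the unmodified method avoids all strict saddles after almost every quadratic perturbation. The same analysis shows that, at a minimizer with extreme Hessian eigenvalues $0<\mu<M$, the limiting step size is almost surely at most $2/(\mu+M)$. The method is therefore asymptotically no faster than the best constant step.
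\end{abstract}

\section{Introduction}

This paper concerns the smooth, possibly nonconvex problem $\min_{x\in\BR^n}f(x)$ and the iteration
\begin{equation}\label{gd}
x_{k+1}=x_k-\lambda_k\nabla f(x_k),\qquad k=0,1,2,\ldots.
\end{equation}
A stationary point is a \emph{strict saddle} if its Hessian has a negative eigenvalue. When $f$ is $C^2$, its gradient is $L$-Lipschitz and $\lambda_k\equiv\lambda<1/L$, the starting points from which \eqref{gd} converges to a strict saddle form a null set \cite{lee,pp}. The proof has two parts. Near a saddle, the bad points lie on a manifold of lower dimension. Globally, the iteration pulls null sets back to null sets.

Following Malitsky and Mishchenko \cite{mm}, many methods dispense with $L$ by estimating curvature from two consecutive iterates. For nonconvex problems, Ye, Ma, Yang and Zhou \cite{ye} introduced AdaPGNC, which uses
\begin{equation}\label{estimates}
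L_k=\frac{\|\nabla f(x_k)-\nabla f(x_{k-1})\|}{\|x_k-x_{k-1}\|},\qquad
l_k=\frac{2\big(f(x_k)-f(x_{k-1})+\la\nabla f(x_k),x_{k-1}-x_k\ra\big)}{\|x_k-x_{k-1}\|^2},
\end{equation}
together with a summable sequence that limits the growth of $\lambda_k$. They proved an $\CO(\varepsilon^{-2})$ bound for reaching an $\varepsilon$-stationary point. Such a bound does not distinguish minimizers from saddles.

Does AdaPGNC avoid saddles? Neither part of the classical proof applies. The estimates \eqref{estimates} are quotients of vanishing quantities, so the iteration is in general not differentiable at a saddle. Moreover, $1/L_k$ can be exactly the step size at which a gradient step collapses an open set to a point.

\subsection{Existing results on saddle avoidance and adaptive step sizes}

The results of \cite{lee,pp} were extended to vanishing step sizes in \cite{ppw}. Mu\c{s}at and Boumal \cite{mb26} treat more general prescribed sequences through a non-autonomous center-stable set theorem. In \cite{mb25} they treat a modified Armijo line search, for almost every initial step size. There the step sizes lie in a discrete set and eventually stop changing, which reduces the local question to a constant step. Antonakopoulos et al.\ \cite{ampw} study AdaGrad, whose step sizes come from accumulated gradients rather than difference quotients. Recent results for stochastic methods can be found in \cite{qiu}.

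For AdaPGNC and its relatives NPG2 \cite{ht} and AdaBBNC \cite{lhz}, the available nonconvex guarantees are of first order. We know of no saddle avoidance theorem for a method based on \eqref{estimates}. As for asymptotic step sizes, the rules of \cite{dy,wang} approach the best constant step on convex quadratics. Tupitsa \cite{trap} bounds the mean step size and the local rate of a different adaptive method for convex problems.

\subsection{Summary of contributions}

A stationary point is \emph{Morse--Bott} if the nearby stationary points form a $C^1$ manifold whose tangent space at each point is the kernel of the Hessian. This includes nondegenerate points, and it allows continuous families of stationary points such as those caused by symmetry. Under a regularity condition on the growth sequence, we prove the following.
\begin{enumerate}
\item If $f$ is analytic and bounded below, AdaPGNC avoids Morse--Bott strict saddles from all initial pairs $(x_0,\lambda_0)$ outside a set of codimension one (Theorem \ref{thm-analytic}). No upper bound is imposed on the step sizes. Analyticity cannot be weakened to $C^\infty$ (Section \ref{sec-examples}).
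\item Outside the same set, at a minimizer with extreme Hessian eigenvalues $0<\mu<M$, the step sizes tend to a limit $\lambda_*\le 2/(\mu+M)$, and the convergence factor is exactly $1-\lambda_*\mu$.
\item For every $C^3$ function with $n\ge2$, both conclusions hold for almost every initial pair after almost every quadratic perturbation, and all strict saddles are then avoided (Theorem \ref{thm-generic}).
\end{enumerate}
For analytic saddles that are not Morse--Bott, one case remains open: the curvature estimate is used infinitely often and $2/\lambda_*$ is exactly an eigenvalue of the Hessian. An arbitrarily small change to the rule removes this case (Corollary \ref{cor-all}). Table \ref{tab} compares the results.

The proof rests on two observations. Locally, repeated use of the curvature estimate is governed by a planar recurrence that resembles a ball gaining speed at every bounce. As a result, along a linearly convergent run the estimate is eventually used either always or very rarely. Globally, we continue the iteration analytically to a \emph{negative} step size, where it inverts a proximal step, and use this to exclude the collapse of open sets.

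\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\caption{Saddle avoidance for \eqref{gd}. Each result has its own conditions on the step size parameters.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Step size & Depends on iterates & Objective & Strict saddles\\ \hline
Constant \cite{lee,pp} & no & $C^2$ & all\\ \hline
Prescribed \cite{mb26} & no & $C^2$ & all\\ \hline
Modified Armijo \cite{mb25} & by line search & $C^2$ & all\\ \hline
AdaPGNC (Theorem \ref{thm-analytic}) & through \eqref{estimates} & analytic & Morse--Bott\\ \hline
AdaPGNC (Theorem \ref{thm-generic}) & through \eqref{estimates} & perturbed $C^3$ & all\\ \hline
Variants (Corollary \ref{cor-all}) & through \eqref{estimates} & analytic & all\\ \hline
\end{tabular}
\end{table}

\subsection{Notation and organization}

Vector norms are Euclidean and matrix norms are spectral. We write $[t]_+=\max\{t,0\}$, $1/0=+\infty$ and $\Omega=\BR^n\times(0,\infty)$. A subset of $\BR^{n+1}$ is \emph{thin} if it is covered by countably many Lipschitz images of subsets of $\BR^n$. Thin sets have $\sigma$-finite $n$-dimensional Hausdorff measure, so they are Lebesgue null. Their preimages under local $C^1$ diffeomorphisms are thin. The zero set of a nonzero analytic function on $\BR^{n+1}$ is thin, since each zero is a regular zero of the function or of one of its partial derivatives of some order.

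Section \ref{sec-alg} recalls the algorithm. Section \ref{sec-analysis} contains the results and proofs. Section \ref{sec-examples} gives two examples, and Section \ref{sec-conclusion} concludes.

\section{The algorithm: AdaPGNC}\label{sec-alg}

\begin{assumption}\label{ass}
(i) The function $f:\BR^n\to\BR$ is $C^3$. (ii) The sequence $\{\rho_k\}$ is fixed in advance, positive and summable, and $\rho_{k+1}/\rho_k\to1$.
\end{assumption}

Part (ii) holds for $\rho_0=10^{10}$ and $\rho_k=100(\ln(k+1))^4/(k+1)^{1.1}$, the choice called AdaPGNC-2 in \cite{ye}. We omit the nonsmooth term allowed in \cite{ye}, because with constraints even the projected gradient method can converge to a strict saddle with positive probability \cite{nlr}.

Put $\gamma_k=\sqrt{1+\rho_k}$. Starting from $(x_0,\lambda_0)\in\Omega$, AdaPGNC alternates \eqref{gd} with
\begin{equation}\label{rule}
\lambda_{k+1}=
\begin{cases}
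\min\big\{\gamma_k\lambda_k,\ 1/L_{k+1}\big\},& l_{k+1}\le0,\\[1mm]
\min\big\{\gamma_k\lambda_k,\ 1/(\sqrt2L_{k+1}),\ \sqrt{\lambda_k/(2l_{k+1})}\big\},& l_{k+1}>0.
\end{cases}
\end{equation}
We call $(x_k,\lambda_k)$ a \emph{state} and the sequence of states a \emph{run}. If $\nabla f(x_k)=0$, the run stops, and we say that it converges to $x_k$. An index $k$ is \emph{active} if $\lambda_{k+1}<\gamma_k\lambda_k$, that is, if a curvature estimate determines the next step size.

For an infinite run, set
\[
g_k=\nabla f(x_k),\qquad \omega_k=g_k/\|g_k\|,\qquad H_k=\int_0^1\nabla^2f\big(x_k+t(x_{k+1}-x_k)\big)\,dt.
\]
Then
\begin{equation}\label{basic}
g_{k+1}=(I-\lambda_kH_k)g_k,\qquad L_{k+1}=\|H_k\omega_k\|.
\end{equation}

\section{Convergence analysis}\label{sec-analysis}

Assumption \ref{ass} is in force unless stated otherwise. We first describe a single convergent run, then compare two runs, and finally pull the exceptional states back to time zero.

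\subsection{Preliminaries}

Suppose that an infinite run has its iterates in a ball on which $\nabla f$ is $L$-Lipschitz. Then $L_k,l_k\le L$, and induction gives $\lambda_k\ge\min\{\lambda_0,1/(2L)\}$, as in \cite[Prop.~1]{ye}. The quotient $\lambda_k/(\gamma_0\cdots\gamma_{k-1})$ is nonincreasing and its denominator converges. Hence
\begin{equation}\label{limit}
\lambda_k\to\lambda_*\in(0,\infty).
\end{equation}
If also $x_k\to x_*$, then $\nabla f(x_*)=0$, and we write $H=\nabla^2f(x_*)$ and $B=I-\lambda_*H$. The first assertion of the next lemma is a case of the Poincar\'e--Perron theorem (see \cite{pituk}); we include its proof.

\begin{lemma}\label{lem-direction}
For every infinite convergent run there is $q\in[0,1]$ such that
\begin{equation}\label{direction}
\operatorname{dist}(\omega_k,E)\to0\quad\text{and}\quad \|g_{k+1}\|/\|g_k\|\to q,
\qquad\text{where } E=\ker(B^2-q^2I).
\end{equation}
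For all large $k$,
\begin{equation}\label{reduced}
\lambda_{k+1}=\min\{\gamma_k\lambda_k,\ 1/L_{k+1}\}.
\end{equation}
If $x_*$ is Morse--Bott, then $q<1$.
\end{lemma}

\begin{proof}
By \eqref{basic}, $g_{k+1}=Bg_k+o(\|g_k\|)$. Take $0<r_-<r_+$ such that no eigenvalue of $B$ has modulus in $[r_-,r_+]$. Let $P$ be the spectral projection for the moduli above $r_+$. Then
\[
\|Pg_{k+1}\|\ge r_+\|Pg_k\|-o(\|g_k\|),\qquad
\|(I-P)g_{k+1}\|\le r_-\|(I-P)g_k\|+o(\|g_k\|).
\]
Put $t_k=\|Pg_k\|/\|(I-P)g_k\|$. For each $\delta\in(0,1)$ and all large $k$, the inequality $t_k\ge\delta$ implies $t_{k+1}\ge\min\{\sqrt{r_+/r_-}\,t_k,1/\delta\}$. Thus $t_k\to0$ or $t_k\to\infty$. Applying this to every gap between the moduli gives \eqref{direction} for one modulus $q$. Since $g_k\to0$, we have $q\le1$.

The only possible eigenvalues of $H$ on $E$ are $(1\pm q)/\lambda_*\ge0$. Also $l_{k+1}=-\la H\omega_k,\omega_k\ra+o(1)$. Along the indices with $l_{k+1}>0$, it follows that $H\omega_k\to0$, so $L_{k+1}\to0$ and $l_{k+1}\to0$. At large indices of this kind, both \eqref{rule} and \eqref{reduced} return $\gamma_k\lambda_k$. This proves \eqref{reduced}.

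Let $x_*$ be Morse--Bott, and let $\hat x_k$ be a stationary point nearest to $x_k$. The unit vectors $\nu_k=(x_k-\hat x_k)/\|x_k-\hat x_k\|$ accumulate only in $(\ker H)^\perp$, and $g_k/\|x_k-\hat x_k\|=H\nu_k+o(1)$. Hence the component of $\omega_k$ in $\ker H$ tends to zero. If $q=1$, then \eqref{direction} gives $\lambda_*L_k\to2$, which contradicts $\lambda_kL_k\le1$.
\end{proof}

\subsection{How often the curvature estimate is used}

After rescaling, the step size rule will reduce to the recurrence
\begin{equation}\label{model}
v_{j+1}=\min\{v_j+G,\ z_j\},\qquad z_{j+1}=z_j-Kv_j,\qquad j\in\mathbb Z,
\end{equation}
with $G\ge0$ and $K\in[3/2,2]$. Call $j$ a \emph{contact} if $z_j\le v_j+G$. At a contact, the map is $(v,z)\mapsto(z,z-Kv)$. It multiplies the norm
\[
\|(v,z)\|_K=(z^2-vz+Kv^2)^{1/2}
\]
by $\sqrt K$. For $K=2$, this linear recurrence is familiar from the two-dimensional analysis of Barzilai and Borwein \cite{bb}. We need to control its interaction with the growth limit $G$.

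\begin{lemma}\label{lem-model}
Every solution of \eqref{model} has the following properties.
\begin{enumerate}
\item[(i)] If $G>0$, then $(v_j,z_j)\to0$ as $j\to-\infty$.
\item[(ii)] If $G=0$, $(v_0,z_0)\ne0$ and $0$ is a contact, then no $j\ge3$ is a contact.
\end{enumerate}
\end{lemma}

\begin{proof}
The gaps $d_j=z_j-v_j-G$ satisfy
\begin{equation}\label{gap}
d_{j+1}=[d_j]_+-Kv_j-G.
\end{equation}
In (ii), the sequence $v_j$ is nonincreasing. Either $v_0<0$, or $v_2\le z_0-Kv_0<0$. Thus $v_j<0$ and $d_{j+1}>0$ for all $j\ge2$.

For (i), rescale so that $G=1$, and put $y_j=v_j+1/K$. Then $d_{j+1}=[d_j]_+-Ky_j$. Also $y_{j+1}\le y_j+1$, with equality when $d_j>0$. Call $i$ an \emph{impact} if $d_{i-1}>0\ge d_i$, and call $y_{i-1}$ its speed. By \eqref{gap}, every speed is positive. We claim that the speeds $Y,Y'$ of two consecutive impacts satisfy
\begin{equation}\label{gain}
Y'\ge Y+\tfrac12.
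\end{equation}

Shift the indices so that these impacts are $0$ and $i>0$. Then $v_0=Y+1-1/K>1/3$ and $v_1=z_0=z_{-1}-Kv_{-1}>v_0-K(v_0-1)$. Consequently
\begin{equation}\label{sum}
v_0+v_1>K+(2-K)v_0\ge\tfrac53.
\end{equation}
Let $0,\ldots,j$ be the maximal string of contacts beginning at $0$. By \eqref{gap}, $j$ is the first nonnegative index with $y_j<0$, so $j\ge1$. Moreover, $0\ge d_i=-K(y_j+y_{j+1}+\cdots+y_{i-1})$. The terms from $y_{j+1}$ to $y_{i-1}=Y'$ increase in steps of one. Summing them gives
\[
(Y'+\tfrac12)^2\ge(\tfrac12-y_{j+1})^2-2y_j.
\]
Since $y_j<0$ and $y_{j+1}\le y_j+1$, we obtain
\begin{equation}\label{exit}
Y'\ge-y_{j+1},\qquad\text{and also}\quad Y'\ge-y_j\ \text{ if }y_j\le-\tfrac12.
\end{equation}
If $j=1$, then $y_2=y_1-Kv_0<-(KY+K-1)\le-Y-1/2$, and \eqref{gain} follows. If $j\ge2$, then $v_2=v_1-Kv_0$ and $v_3=v_2-Kv_1=-v_0-(K-1)(v_0+v_1)$. By \eqref{sum},
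\[
y_3\le-Y-1+\tfrac2K-\tfrac56\le-Y-\tfrac12.
\]
Hence $j\in\{2,3\}$, and \eqref{exit} proves \eqref{gain} in both cases.

Since speeds are positive, \eqref{gain} shows that only finitely many impacts precede any given index. So either all sufficiently negative indices are contacts, or none is. In the second case, $y_j\to-\infty$ and $d_j=d_{j+1}+Ky_j\to-\infty$ as $j\to-\infty$, which contradicts $d_j>0$. In the first case, each backward step divides $\|(v_j,z_j)\|_K$ by $\sqrt K$. This proves (i).
\end{proof}

\begin{proposition}\label{prop-types}
Every infinite convergent run with $q<1$ is of at least one of the following types.
\begin{enumerate}
\item[(a)] $q=0$.
\item[(b)] For each $m$, every sufficiently late block of $m$ consecutive indices contains at most three active indices.
\item[(c)] $0<q<1$, all large indices are active, and the limits $\omega^0=\lim\omega_{2k}$ and $\omega^1=\lim\omega_{2k+1}$ exist.
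\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $0<q<1$ and that infinitely many indices are active. Below, $\tau<1$ is a positive constant that may increase from line to line.

\emph{Step 1: reduction to two variables.} The gradients decay geometrically, so $\|x_k-x_*\|$ and $\|H_k-H\|$ are $\CO(\tau^k)$. Let $a_\pm=(1\pm q)/\lambda_*$, and let $P_a$ be the orthogonal projection onto $\ker(H-aI)$. For an eigenvalue $a\ne a_\pm$,
\[
\|P_a\omega_{k+1}\|=\big(|1-\lambda_*a|/q+o(1)\big)\|P_a\omega_k\|+\CO(\tau^k).
\]
The limiting multiplier differs from one, and $\|P_a\omega_k\|\le1$. Iterating forward if the multiplier is below one, and backward otherwise, gives $\|P_a\omega_k\|=\CO(\tau^k)$.

Define
\[
w_k=\|P_{a_+}\omega_k\|^2,\qquad v_k=\ln(\lambda_k/\lambda_*),\qquad z_k=-\ln(\lambda_*L_{k+1}),\qquad G_k=\ln\gamma_k.
\]
By \eqref{basic}, $z_k=Z(w_k)+\CO(\tau^k)$ and $w_{k+1}=W(w_k,v_k)+\CO(\tau^k)$, where
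\[
Z(w)=-\tfrac12\ln\big((1-q)^2+4qw\big),\qquad
W(w,v)=\frac{w\,m_+^2}{w\,m_+^2+(1-w)m_-^2},\qquad m_\pm=1-(1\pm q)e^v.
\]
The only zero of $Z$ is $w_*=(2-q)/4$. Direct calculation gives $Z'(w_*)=-2q$, $W(w,0)=w$ and $\partial_vW(w,0)=4w(1-w)/q$. Assumption \ref{ass}(ii) gives $G_{k+1}/G_k\to1$, and hence $\tau^k=o(G_k)$. Therefore, for large $k$,
\begin{equation}\label{perturbed}
v_{k+1}=\min\{v_k+G_k,\ z_k\},\qquad z_{k+1}=z_k-K_kv_k+o(G_k),
\end{equation}
where $K_k$ is a continuous function of $(w_k,v_k)$ whose value at $(w_*,0)$ is
\[
K=8w_*(1-w_*)=2-q^2/2\in(3/2,2).
\]
Note that $v_k\to0$ and $z_{k+1}-z_k\to0$. Thus, along any subsequence on which $z_k\to0$, we have $K_{k+j}\to K$ for every fixed $j\in\mathbb Z$. This applies to the active indices, where $z_k=v_{k+1}$.

\emph{Step 2: small deviations.} Choose $\delta>0$ such that $\|(v,z)\|_K\le\delta$ implies $|v|,|z|\le1/5$. Let
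\[
\mathcal I=\{k:\|(v_k,z_k)\|_K\le\delta G_k\}.
\]
Suppose that $k$ is large and $k+1\in\mathcal I$. If $k$ were inactive, then $v_k=v_{k+1}-G_k$, and \eqref{perturbed} would give
\[
z_k\le\big(\tfrac15-\tfrac32\cdot\tfrac45+o(1)\big)G_k<v_{k+1},
\]
which is impossible. Hence $k$ is active. Then $z_k=v_{k+1}$, $v_k=\CO(G_k)$, and $\|(v_k,z_k)\|_K\le(\delta/\sqrt K+o(1))G_k$. So $k\in\mathcal I$ as well.

If $\mathcal I$ is infinite, backward induction shows that all large indices are active. In that case $w_k\to w_*\in(0,1)$. The unit vectors along $P_{a_-}g_k$ and $(-1)^kP_{a_+}g_k$ change by $\CO(\tau^k)$ at step $k$, so they converge. The run is of type (c).

\emph{Step 3: large deviations.} Let $\mathcal I$ be finite. Take active indices $k_i\to\infty$ and put $r_i=G_{k_i}+|v_{k_i}|+|z_{k_i}|$. For each fixed $j$, the pairs $(v_{k_i+j},z_{k_i+j})/r_i$ are bounded. For $j>0$ this is immediate from \eqref{perturbed}. For $j<0$, use that either $v_k=v_{k+1}-G_k$ or $z_k=v_{k+1}$, and solve the second equation of \eqref{perturbed} for the other variable.

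Along a subsequence, these pairs converge for every $j$ to a solution $(\bar v_j,\bar z_j)$ of \eqref{model} with $G=\lim G_{k_i}/r_i$. The index $0$ is a contact, and $G+|\bar v_0|+|\bar z_0|=1$. If $G>0$, Lemma \ref{lem-model}(i) provides a $j$ with $\|(\bar v_j,\bar z_j)\|_K<\delta G$. Then $k_i+j\in\mathcal I$ for all large $i$, a contradiction. So $G=0$, and by Lemma \ref{lem-model}(ii) no $j\ge3$ is a contact.

The sequence $k_i$ was arbitrary. It follows that, for each $j\ge3$, there are only finitely many $k$ such that $k$ and $k+j$ are both active. The run is of type (b).
\end{proof}

Call an infinite convergent run \emph{marginal} if $q=1$ and infinitely many indices are active. Every other infinite convergent run is of type (a), (b) or (c). By Lemma \ref{lem-direction}, the limit of a marginal run is not Morse--Bott. Along its active indices, $\lambda_*\|H\omega_k\|\to1$, so both $0$ and $2/\lambda_*$ are eigenvalues of $H$.

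\subsection{Local analysis}

At a strict saddle we always have $q\le1<\|B\|$. The next result shows that $q<\|B\|$ is exceptional. We use the classical invariant cone method of stable manifold theory. The difference of two step sizes is weighted by the gradient norm, which offsets the singularity of \eqref{estimates}.

\begin{proposition}\label{prop-local}
There is a thin set $\mathcal W\subset\Omega$ with the following property. Let a run converge to a strict saddle or to a nondegenerate stationary point. If the run is finite, or if it is infinite, is not marginal and has $q<\|B\|$, then one of its states lies in $\mathcal W$.
\end{proposition}

\begin{proof}
A finite run of this kind ends at a regular zero of some $\partial_if$, so the final states of such runs form a thin set. We treat the infinite runs one type at a time.

\emph{Step 1: countably many classes.} The limit data of a run are $(x_*,\lambda_*,q)$, together with $(\omega^0,\omega^1)$ for type (c). Fix a reference run satisfying the hypotheses, and let $x_*,\lambda_*,q,H,B,\omega^i$ refer to it. Let $P$ be the spectral projection of $B$ for the modulus $\|B\|$. Choose $\vartheta\in(q,\|B\|)$ above all the other moduli, with $\vartheta>1$ if $x_*$ is a strict saddle.

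Given $m$, $\varepsilon$ and an even $k_0$, consider the class of infinite runs that, for all $k\ge k_0$, satisfy \eqref{reduced}, the bound
\[
\max\{\|x_k-x_*\|,\ |\lambda_k-\lambda_*|,\ \|P\omega_k\|,\ \rho_k\}\le\varepsilon,
\]
and the condition for the type under consideration:
\begin{enumerate}
\item[(a)] $\|g_{k+1}\|\le\varepsilon\|g_k\|$;
\item[(b)] at most three of $k,\ldots,k+m-1$ are active;
\item[(c)] $k$ is active and $\|\omega_k-\omega^{k\bmod2}\|\le\varepsilon$.
\end{enumerate}
We will choose $m$ and $\varepsilon$, depending only on the reference run, so that the states of the class at time $k_0$ form a thin set.

This suffices. Indeed, take a run of the same type with nearby limit data, and denote its matrix and rate by $\tilde B$ and $\tilde q$. By \eqref{direction},
\[
(\|B\|^2-\tilde q^2)\limsup_k\|P\omega_k\|\le\|B^2-\tilde B^2\|.
\]
If the data are close enough, the run therefore belongs to the class for large $k_0$. By Lindel\"of's lemma, countably many reference runs cover all limit data.

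\emph{Step 2: the difference of two runs.} Take two runs in a class, one of them marked with primes, and put
\[
\Delta_k=x_k'-x_k,\qquad \eta_k=\|g_k\|(\lambda_k'-\lambda_k),\qquad N_k=\|\Delta_k\|+|\eta_k|.
\]
From now on, $C$ and the implicit constants depend only on the reference run, and $\varepsilon$ is small. By \eqref{basic}, both runs satisfy
\begin{equation}\label{decay}
\gamma_k\|g_{k+1}\|\le\vartheta\|g_k\|.
\end{equation}
It follows that $\vartheta^{-k}N_k$ is bounded. This is clear if $\vartheta>1$. Otherwise $x_*$ is nondegenerate, and we use \eqref{decay} and $\|x_k-x_*\|\le C\|g_k\|$.

Subtracting the two gradient steps gives
\begin{equation}\label{difference}
\Delta_{k+1}=\Delta_k-\lambda_k'(g_k'-g_k)-\eta_k\omega_k
=B\Delta_k-\eta_k\omega_k+\CO(\varepsilon N_k).
\end{equation}
Since the Hessian is locally Lipschitz,
\begin{equation}\label{sensitivity}
\|H_k'-H_k\|\le CN_k,\qquad \|g_k\|\,\|\omega_k'-\omega_k\|\le2\|g_k'-g_k\|\le CN_k.
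\end{equation}
Writing \eqref{reduced} as $1/\lambda_{k+1}=\max\{1/(\gamma_k\lambda_k),\|H_k\omega_k\|\}$, we deduce
\begin{equation}\label{eta}
|\eta_{k+1}|\le C\,\frac{\|g_{k+1}\|}{\|g_k\|}\,N_k.
\end{equation}
In particular, $N_{k+1}\le CN_k$.

\emph{Step 3: types (a) and (b).} In each block of $m$ indices, all but at most six satisfy
\begin{equation}\label{ordinary}
|\eta_{k+1}|\le\vartheta|\eta_k|+\CO(\varepsilon N_k).
\end{equation}
For type (a), this follows from \eqref{eta} at every index. For type (b), it follows from \eqref{decay} whenever $k$ is inactive in both runs. Set
\[
U_k=\vartheta^{-k}\|P\Delta_k\|,\qquad S_k=\vartheta^{-k}\big(\|(I-P)\Delta_k\|+|\eta_k|\big),\qquad \sigma=\|B\|/\vartheta>1.
\]
The following statements hold up to errors $\CO(\varepsilon(S_k+U_k))$ at each step. By \eqref{difference} and $\|P\omega_k\|\le\varepsilon$, each step multiplies $U_k$ by $\sigma$. Over a string of at most $m$ indices satisfying \eqref{ordinary}, $S_k$ grows by a factor of at most $1+m/\vartheta$. At each remaining index, $S_{k+1}\le C(S_k+U_k)$.

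A block consists of at most seven such strings and six remaining indices. Collecting the errors with the help of $N_{k+1}\le CN_k$, we get
\begin{align*}
U_{k+m}&\ge\sigma^mU_k-C_m\varepsilon(S_k+U_k),\\
S_{k+m}&\le \Lambda(S_k+U_{k+m})+C_m\varepsilon(S_k+U_k),
\end{align*}
where $\Lambda=Cm^7\ge1$ and $C_m$ is independent of $\varepsilon$. Choose $m$ with $\sigma^m\ge3\Lambda+1$, and then $\varepsilon$ with $C_m\varepsilon(3\Lambda+1)\le1$. If $S_k\le3\Lambda U_k$, it follows that
\[
U_{k+m}\ge3\Lambda U_k,\qquad S_{k+m}\le2\Lambda U_{k+m}+U_k\le3\Lambda U_{k+m}.
\]
Thus $U_{k_0}>S_{k_0}$ would make $U_k$ unbounded, contrary to Step 2. So $U_{k_0}\le S_{k_0}$ for every pair of runs in the class. Hence $Px_{k_0}$ is a Lipschitz function of $((I-P)x_{k_0},\lambda_{k_0})$ on the class, and these states form a thin set.

\emph{Step 4: type (c).} The function $\phi(g)=\|g\|/\|Hg\|$ is smooth near $\omega^i$, since $\|H\omega^i\|=1/\lambda_*$. It is homogeneous of degree zero, so $c^i=\nabla\phi(\omega^i)$ is orthogonal to $\omega^i$. With $i=k\bmod2$,
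\[
\lambda_{k+1}'-\lambda_{k+1}=\la c^i,\omega_k'-\omega_k\ra+\CO\big(\varepsilon\|\omega_k'-\omega_k\|+\|H_k'-H_k\|\big).
\]
Multiply by $\|g_{k+1}\|=(q+\CO(\varepsilon))\|g_k\|$, and use \eqref{sensitivity} and $\|g_k\|=\CO(\varepsilon)$. Since
\[
\|g_k\|(\omega_k'-\omega_k)=g_k'-g_k-(\|g_k'\|-\|g_k\|)\omega_k'\quad\text{and}\quad\la c^i,\omega_k'\ra=\CO(\varepsilon),
\]
we obtain $\eta_{k+1}=q\la c^i,H\Delta_k\ra+\CO(\varepsilon N_k)$. Together with \eqref{difference}, this shows that $\xi_k=\vartheta^{-k}(\Delta_k,\eta_k)$ satisfies
\[
\xi_{k+2}=\mathcal A\xi_k+\CO(\varepsilon\|\xi_k\|)\qquad(k\ge k_0\text{ even})
\]
for a matrix $\mathcal A$ determined by the reference run.

Let $u$ be an eigenvector of $B$ in the range of $P$. It is orthogonal to $\omega^0$ and $\omega^1$. Hence $(u,0)$ is a left eigenvector of $\mathcal A$ with eigenvalue $\|B\|^2/\vartheta^2>1$. Split $\BR^{n+1}=X^+\oplus X^-$ into the invariant subspaces of $\mathcal A$ for moduli greater than one and at most one, so that $X^+\ne\{0\}$. Choose norms in which $\mathcal A$ stretches $X^+$ by at least $\sigma_+$ and $X^-$ by at most $\sigma_-$, where $1<\sigma_-<\sigma_+$.

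For small $\varepsilon$, the inequality $\|\xi_k^+\|>\|\xi_k^-\|$ persists under the recurrence and forces geometric growth. Since $\xi_k$ is bounded, $\|\xi_{k_0}^+\|\le\|\xi_{k_0}^-\|$. Finally, divide the class into countably many parts, on each of which $r\le\|g_{k_0}\|\le(1+\varepsilon)r$ for some fixed $r>0$. Replacing $\|g_{k_0}\|$ by $r$ changes $\xi_{k_0}$ by $\CO(\varepsilon\|\xi_{k_0}\|)$. On each part, the points $(x_{k_0},r\lambda_{k_0})$ therefore lie on a $2$-Lipschitz graph over a subset of $X^-$, which is thin.
\end{proof}

\subsection{Global analysis for analytic objectives}

For $(x,\lambda)\in\BR^n\times\BR$, define
\begin{gather*}
s=-\lambda\nabla f(x),\qquad x^+=x+s,\qquad y=\nabla f(x^+)-\nabla f(x),\\
R=f(x^+)-f(x)-\la\nabla f(x^+),s\ra,\\
D=\det(I-\lambda\nabla^2f(x)),\qquad p=\operatorname{adj}(I-\lambda\nabla^2f(x))\,s.
\end{gather*}
The estimates \eqref{estimates} become $\hat L=\|y\|/\|s\|$ and $\hat l=2R/\|s\|^2$. Each iteration applies one of the \emph{branch maps} $(x,\lambda)\mapsto(x^+,\lambda^+)$, where $\lambda^+$ is a positive constant multiple of $\lambda$, $1/\hat L$ or $(\lambda/\hat l)^{1/2}$. The last two are defined on the open subsets of $\Omega$ where $\hat L>0$ and $\hat l>0$, respectively. Put
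\begin{align*}
J_1&=\|s\|^2\la y,\nabla^2f(x)p\ra-\|y\|^2\la s,p\ra,\\
J_2&=DR\|s\|^2+\|s\|^2\la y,p\ra+2R\la s,p\ra.
\end{align*}

\begin{lemma}\label{lem-branch}
Each branch map is a local $C^1$ diffeomorphism at the points of its domain where $DJ_1J_2\ne0$.
\end{lemma}

\begin{proof}
Where $D\ne0$, the pair $(x^+,\lambda)$ is a local coordinate system. It suffices to show that $\partial_\lambda\lambda^+\ne0$ when $x^+$ is held fixed. Differentiating $x-\lambda\nabla f(x)=x^+$ gives $\partial_\lambda s=p/(\lambda D)$. Also $\partial_\lambda y=\nabla^2f(x)\partial_\lambda s$ and $\partial_\lambda R=-\la y,\partial_\lambda s\ra$. The claim follows from
\begin{equation}\label{jacobians}
\partial_\lambda\hat L^2=\frac{2J_1}{\lambda D\|s\|^4},\qquad
\partial_\lambda\ln(\lambda/\hat l)=\frac{J_2}{\lambda DR\|s\|^2}.
\end{equation}
\end{proof}

If $A$ is positive definite and $s\ne0$ is not an eigenvector of $A$, then
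\begin{equation}\label{gamma}
\Gamma(A,s):=\|As\|^2\la A^{-1}s,s\ra-\|s\|^2\la As,s\ra>0.
\end{equation}
To see this, multiply the Cauchy--Schwarz inequalities $\la As,s\ra^2<\|As\|^2\|s\|^2$ and $\|s\|^4\le\la As,s\ra\la A^{-1}s,s\ra$.

\begin{lemma}\label{lem-nonzero}
Let $f$ be real analytic and bounded below. Suppose that it has a stationary point $x_*$ which is a strict saddle, or whose Hessian is positive definite and not a multiple of $I$. Then $DJ_1J_2$ is a nonzero analytic function on $\BR^n\times\BR$.
\end{lemma}

\begin{proof}
The three factors are analytic, so it suffices to show that none vanishes identically. First, $D(x,0)=1$. Next, Taylor expansion in $\lambda$ gives
\[
J_2=-\tfrac12\lambda^4\|\nabla f(x)\|^2\la\nabla^2f(x)\nabla f(x),\nabla f(x)\ra+\CO(\lambda^5).
\]
The leading coefficient is nonzero at $x=x_*+tu$ if $t\ne0$ is small and $u$ is an eigenvector of $H=\nabla^2f(x_*)$ with nonzero eigenvalue. It remains to treat $J_1$.

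If $H$ is positive definite, choose $u\ne0$ that is not an eigenvector, and again put $x=x_*+tu$. For fixed large $\lambda$, the quotient $J_1/(D\lambda^4t^4)$ has a limit as $t\to0$. This limit equals $\Gamma(H,Hu)/\lambda+\CO(\lambda^{-2})$, which is positive by \eqref{gamma}.

Now let $Hu=-\beta u$ with $\beta>0$ and $u\ne0$, and suppose that $J_1\equiv0$. Work in the coordinates $(x^+,\lambda)$ near a point with $\lambda=0$ and nonzero gradient. By \eqref{jacobians}, $\hat L^2$ is independent of $\lambda$ for small $\lambda>0$. Letting $\lambda\downarrow0$ identifies its value and gives
\begin{equation}\label{rigid}
\|y\|^2\,\|\nabla f(x^+)\|^2=\|s\|^2\,\|\nabla^2f(x^+)\nabla f(x^+)\|^2.
\end{equation}
Both sides are analytic in $(x,\lambda)$ and agree on an open set. So \eqref{rigid} holds for all $x$ and all real $\lambda$.

Let $u_t=x_*+tu$, and let $\zeta_t$ minimize $f+\frac\beta4\|\cdot-u_t\|^2$. Since $f$ is bounded below, these minimizers exist and stay bounded as $t\downarrow0$. Along a sequence $t\downarrow0$, they converge to a minimizer $\zeta$ of $f+\frac\beta4\|\cdot-x_*\|^2$. The Hessian of this function at $x_*$ has the eigenvalue $-\beta/2$, so $\zeta\ne x_*$.

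Optimality gives $\nabla f(\zeta_t)=\frac\beta2(u_t-\zeta_t)$. In other words, the gradient step from $x=\zeta_t$ with $\lambda=-2/\beta$ lands at $x^+=u_t$. Along our sequence,
\[
\frac{\|y\|}{\|s\|}=\frac{\|\nabla f(u_t)-\frac\beta2(u_t-\zeta_t)\|}{\|u_t-\zeta_t\|}\to\frac\beta2,
\qquad
\frac{\|\nabla^2f(u_t)\nabla f(u_t)\|}{\|\nabla f(u_t)\|}\to\beta.
\]
This contradicts \eqref{rigid}.
\end{proof}

\begin{theorem}\label{thm-analytic}
Let $f$ be real analytic and bounded below. There is a thin set $\mathcal N\subset\Omega$ such that every run of AdaPGNC that starts outside $\mathcal N$ and converges to a point $x_*$ has the following properties.
\begin{enumerate}
\item[(i)] The point $x_*$ is not a Morse--Bott strict saddle. It is not a strict saddle at all unless the run is marginal.
\item[(ii)] If $\nabla^2f(x_*)$ has smallest and largest eigenvalues $0<\mu<M$, then the run is infinite and
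\[
\lambda_*\le\frac2{\mu+M},\qquad
\lim_{k\to\infty}\frac{\|\nabla f(x_{k+1})\|}{\|\nabla f(x_k)\|}=1-\lambda_*\mu\ge\frac{M-\mu}{M+\mu}.
\]
\end{enumerate}
For all but countably many $\lambda_0$, almost every $x_0$ satisfies $(x_0,\lambda_0)\notin\mathcal N$.
\end{theorem}

\begin{proof}
If $f$ has no stationary point as in Lemma \ref{lem-nonzero}, there is nothing to prove. Otherwise the zero set of $DJ_1J_2$ is thin. By Lemma \ref{lem-branch}, the preimage of a thin set under a branch map is then thin. Let $\mathcal N$ be the union of $\mathcal W$ and its preimages under all finite compositions of the countably many branch maps in \eqref{rule}. Then $\mathcal N$ is thin, and a run starting outside it never meets $\mathcal W$.

Assertion (i) now follows from Proposition \ref{prop-local} and Lemma \ref{lem-direction}. In (ii), these results show that the run is infinite and that $q=\|B\|>0$. Suppose that $\lambda_*>2/(\mu+M)$. Then $q=\lambda_*M-1$ and $E=\ker(H-MI)$. Hence $\lambda_kL_k\to1+q>1$, contrary to \eqref{rule}. So $\lambda_*\le2/(\mu+M)$ and $q=\|B\|=1-\lambda_*\mu$.

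Finally, $\mathcal N$ has $\sigma$-finite $n$-dimensional Hausdorff measure. It can therefore meet only countably many of the disjoint hyperplanes $\BR^n\times\{\lambda_0\}$ in a set of positive measure.
\end{proof}

\begin{corollary}\label{cor-min}
Let $f$ be real analytic and coercive, with Lipschitz gradient, and let all its stationary points be Morse--Bott. For all but countably many $\lambda_0$ and almost every $x_0$, AdaPGNC converges at least R-linearly to a local minimizer.
\end{corollary}

\begin{proof}
We first show that every infinite run converges, by the standard \L{}ojasiewicz argument \cite{ama}. The values $f(x_k)$ are bounded by \cite[Lem.~3 and Thm.~1]{ye}. Hence the iterates are bounded and \eqref{limit} holds. The definitions \eqref{estimates} give the identity
\[
f(x_k)-f(x_{k+1})=\frac{\lambda_k}2\Big(\|g_{k+1}\|^2+(1-\lambda_k^2L_{k+1}^2-\lambda_kl_{k+1})\|g_k\|^2\Big),
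\]
which is the smooth case of \cite[Lem.~4]{ye}. By \eqref{rule}, $\lambda_k^2L_{k+1}^2+\lambda_kl_{k+1}\le\lambda_k^2/\lambda_{k+1}^2\to1$. Let $\bar x$ be a cluster point and put $V_k=f(x_k)-f(\bar x)+\frac{\lambda_*}4\|g_k\|^2$. For large $k$ we get $V_k-V_{k+1}\ge\frac{\lambda_*}8\|g_k\|^2$. Thus $g_k\to0$, and $V_k$ eventually decreases to zero.

The \L{}ojasiewicz inequality states that $|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|$ near $\bar x$, for some $\theta\in[1/2,1)$. Whenever $k$ is large and $x_k$ is near $\bar x$, it gives $V_k^\theta\le C'\|g_k\|$, and so
\[
\|x_{k+1}-x_k\|\le C''\big(V_k^{1-\theta}-V_{k+1}^{1-\theta}\big).
\]
Summing from a late iterate sufficiently close to $\bar x$ shows that the run stays near $\bar x$ and converges.

The rate follows from $q<1$. A Morse--Bott point with positive semidefinite Hessian is a local minimizer, as one sees by expanding $f$ at the nearest stationary point. Theorem \ref{thm-analytic}(i) completes the proof.
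\end{proof}

The next corollary removes both the Morse--Bott restriction and the ratio condition on $\rho_k$. Its second rule has the form used in NPG2 \cite{ht}.

\begin{corollary}\label{cor-all}
Let $f$ be real analytic and bounded below, and let $\{\rho_k\}$ be any nonnegative summable sequence. Use either of the following rules:
\begin{enumerate}
\item[(i)] rule \eqref{rule}, with $\lambda_{k+1}$ multiplied by a fixed $c\in(0,1)$ whenever $k$ is active;
\item[(ii)] $\lambda_{k+1}=c_1/L_{k+1}$ if $\lambda_kL_{k+1}>c_0$, and $\lambda_{k+1}=\gamma_k\lambda_k$ otherwise, where $0<c_1<c_0$.
\end{enumerate}
Then the initial states from which the run converges to a strict saddle form a thin set.
\end{corollary}

\begin{proof}
On a bounded run with local Lipschitz constant $L$, the step sizes are at least $\min\{\lambda_0,c^2/(2L)\}$ and $\min\{\lambda_0,c_1/L\}$, respectively. So \eqref{limit} and \eqref{direction} hold for infinite convergent runs, with the same proofs. At an active index, $\lambda_{k+1}/\lambda_k$ is below $c\gamma_k$ or $c_1/c_0$, respectively. Hence there are only finitely many active indices.

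Steps 1--3 of Proposition \ref{prop-local} now apply to classes with no active index from $k_0$ on. For these classes \eqref{ordinary} holds at every index, so \eqref{reduced} and \eqref{eta} are not needed. The branch maps still have the form covered by Lemma \ref{lem-branch}, and we conclude as in Theorem \ref{thm-analytic}.
\end{proof}

\subsection{Global analysis for smooth objectives}

\begin{theorem}\label{thm-generic}
Let $n\ge2$ and let $f$ be $C^3$. For almost every symmetric matrix $A$ and vector $b$, the function
\[
f_{A,b}(x)=f(x)+\tfrac12\la Ax,x\ra+\la b,x\ra
\]
has the following property. For almost every $(x_0,\lambda_0)$, AdaPGNC applied to $f_{A,b}$ does not converge to a strict saddle, and assertion (ii) of Theorem \ref{thm-analytic} holds if it converges.
\end{theorem}

\begin{proof}
By Sard's theorem, for each $A$ and almost every $b$, all stationary points of $f_{A,b}$ are nondegenerate. There are then no marginal runs.

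Fix $(x,\lambda)\in\Omega$, and form $D,J_1,J_2$ for $f_{A,b}$. The map $(A,b)\mapsto(A,s)$, with $s=-\lambda(\nabla f(x)+Ax+b)$, is an affine bijection. For fixed $s\ne0$, the Hessian, $y$ and $R$ are affine in $A$, with linear parts $A$, $As$ and $-\frac12\la As,s\ra$. Hence $D,J_1,J_2$ are polynomials in $A$.

Choose a positive definite $A_0$ of which $s$ is not an eigenvector, and put $A=tA_0$. For large $t$ we have $D\ne0$ and $p/D=-A_0^{-1}s/(\lambda t)+\CO(t^{-2})$. Therefore
\[
J_1/D=\frac t\lambda\,\Gamma(A_0,s)+\CO(1),\qquad
J_2/D=-\frac t2\,\|s\|^2\la A_0s,s\ra+\CO(1).
\]
By \eqref{gamma}, none of the three polynomials is zero.

Fubini's theorem now shows that, for almost every $(A,b)$, we have $DJ_1J_2\ne0$ almost everywhere in $\Omega$. By Lemma \ref{lem-branch}, the branch maps pull null sets back to null sets. The proof of assertions (i) and (ii) of Theorem \ref{thm-analytic} then applies with a null set $\mathcal N$.
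\end{proof}

\section{Examples}\label{sec-examples}

\noindent\textbf{A smooth function that traps AdaPGNC.}
Let $n\ge2$ and $r>0$. Take a $C^\infty$ function $\chi$ that is supported in the unit ball and equals one near the origin. With $x^{(i)}$ denoting the coordinates of $x$, set
\[
f(x)=\tfrac12\|x\|^2-\chi(x/r)\,(x^{(1)})^2.
\]
This function is coercive and has a Lipschitz gradient. The origin is a nondegenerate strict saddle, with Hessian $\operatorname{diag}(-1,1,\ldots,1)$.

Let $\lambda_0\ge1/\gamma_0$ and $\|x_0\|>r$, so that $x_1=(1-\lambda_0)x_0$. If $\lambda_0=1$, then $x_1=0$. Otherwise, suppose also that $|1-\lambda_0|\,\|x_0\|>r$. Then $L_1=1$ and $l_1=-1$, so $\lambda_1=1$ and $x_2=0$. Thus, for each $\lambda_0\ge1/\gamma_0$, every starting point outside a ball reaches the saddle within two steps. With $\rho_0=10^{10}$, this covers all $\lambda_0\ge10^{-5}$. Analyticity in Theorem \ref{thm-analytic} and the perturbation in Theorem \ref{thm-generic} therefore cannot be omitted.

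\medskip
\noindent\textbf{A run that uses the curvature estimate forever.}
Let
\[
f(x)=\tfrac12(x^{(1)})^2+\tfrac32(x^{(2)})^2+\cos x^{(3)},\qquad x_0=(\sqrt5,\,1/\sqrt3,\,0),\qquad\lambda_0=\tfrac12.
\]
Induction gives $g_k=2^{-k}(\sqrt5,(-1)^k\sqrt3,0)$, $L_{k+1}=2$, $l_{k+1}<0$ and $\lambda_k=1/2$. The run converges to the saddle at the origin, and every index is active. It is of type (c), and is the analogue of the balanced Barzilai--Borwein orbit in \cite{yy}. So even for analytic $f$, the step sizes of a run approaching a saddle need not eventually follow the prescribed recursion $\lambda_{k+1}=\gamma_k\lambda_k$.

\section{Conclusions}\label{sec-conclusion}

AdaPGNC can be trapped by a nondegenerate saddle of a $C^\infty$ function. On analytic objectives that are bounded below, it almost surely avoids Morse--Bott strict saddles. The summable growth sequence is central to the proof, because it forces the step sizes to converge. The same convergence limits the asymptotic speed at a nondegenerate minimizer to that of the best constant step.

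For the unmodified rule, we have not settled marginal runs, which can occur only at stationary points that are not Morse--Bott. Nor do we know whether the condition $\rho_{k+1}/\rho_k\to1$, used only in Proposition \ref{prop-types}, is necessary. Methods whose step sizes need not converge, such as that of \cite{mm}, require a different local analysis.

\end{document}
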